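\documentclass[12pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\providecommand{\keywords}[1]{\textbf{\textit{Key words:}} #1}
\def\mis{{\rm mis}}
\def\obs{{\rm obs}}
\def\pr{{\rm pr}}
\def\var{{\rm var}}
\def\tr{{\rm tr}}
\def\MI{{\rm MI}}
\def\one{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\Large\bf A short proof of model selection consistency for multiple imputation under complex sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian model averaging lets multiple imputation proceed when the imputation model is unknown. For complex samples, Goh and Kim justified it by showing that the posterior probability of the smallest true model tends to one. We prove this theorem by integrating one two-sided inequality. The key fact is that a suitable negative power of the distance to the true parameter is integrable under the prior of every competing model. No Laplace approximation, Bernstein--von Mises theorem or sieve is needed. We also derive their limit theorem for Rubin's estimators directly. Regularity conditions that the original proofs use tacitly are made explicit, and examples show why they are needed.
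\end{abstract}

\keywords{Bayes factor, Bayesian model averaging, Informative sampling, Prior mass.}

\section{Introduction}\label{sec:1}

Multiple imputation \citep{Rubin} replaces missing survey items by draws from a model, but the analyst is seldom sure which model to use. For a given model and an informative design, \citet{KY} generate the draws by using the sampling density of the pseudo maximum likelihood estimator as a likelihood; see also \citet{WKY}. \citet{GK} draw the model as well. Their central result, Theorem 2, is that the posterior probability of the most parsimonious true model tends to one. From it they deduce their Theorem 3, that Rubin's estimators approach the posterior mean and variance under that model.

Consistency theorems of this kind are usually proved in one of two ways. The first expands the marginal likelihoods, as in \citet{Schwarz}; \citet{CK} give a review based on posterior ordinates. Goh and Kim follow this route. They combine a Bernstein--von Mises lemma, a block factorization of the normal density and Laplace's method, and then compare underfitted and overfitted models with different reference models. The second way compares prior masses near the truth \citep{GLV,YP}. The work closest to ours is \citet{MPRR}, who treat Bayes factors based on a summary statistic. They find the exact order of the marginal likelihood from sieves, polynomial tail bounds and the prior masses of balls over a whole range of radii.

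In this paper, we keep the prior mass principle and its standard lower bound, and we replace the entire upper bound argument by the finiteness of one integral that involves neither the data nor the sample size. Detecting dimension by such an integral is a classical device of potential theory \citep[Chapter 8]{Mattila}, although we have not seen it applied to Bayes factors. Our contribution is the proof; the theorems are due to Goh and Kim. Their assumptions are partly informal, and we take them in the sense in which their proofs use them. Read word for word, the assumptions do not imply the conclusions.

Section \ref{sec:2} fixes the notation and Section \ref{sec:3} describes the argument. Section \ref{sec:4} states the results and compares each hypothesis with the original one. Section \ref{sec:5} gives examples in which the literal reading fails, and Section \ref{sec:6} concludes. The proofs are in the Appendix.

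\section{Basic setup}\label{sec:2}

A probability sample $D_n$ of size $n$ is drawn from a finite population generated by $f(y\mid x;\theta)$, where $\theta\in\Theta\subset\mathbb{R}^d$ has true value $\theta^\dagger$. Let $\hat\theta$ maximize the survey-weighted log-likelihood over $\Theta$. We write $\hat V$ for its variance estimator and $g(\hat\theta\mid\theta)$ for its sampling density. The design enters only through these quantities. The density of $\mathcal{N}(\mu,\Sigma)$ is denoted by $\phi(\cdot\mid\mu,\Sigma)$.

Each model $\kappa$ in a finite set $\mathcal{K}$ leaves $|\kappa|$ coordinates $\theta_\kappa\in\Theta_\kappa$ free and fixes the others at $\theta_{\bar\kappa}=\theta^0_{\bar\kappa}$. It has prior probability $p(\kappa)$ and prior density $p(\theta_\kappa\mid\kappa)$. Let $\Pi_\kappa$ be the resulting distribution of the whole vector $\theta$, which lives on an affine subspace of dimension $|\kappa|$. The posterior model probabilities of Goh and Kim are
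\begin{equation}\label{post}
p_g(\kappa\mid D_n)=\frac{p(\kappa)m_\kappa}{\sum_{\gamma\in\mathcal{K}}p(\gamma)m_\gamma},
\qquad m_\kappa=\int g(\hat\theta\mid\theta)\,\Pi_\kappa(d\theta).
\end{equation}
The most parsimonious true model $\tau\in\mathcal{K}$ satisfies $\theta^0_{\bar\tau}=\theta^\dagger_{\bar\tau}$, and
\begin{equation}\label{pars}
\text{every } \kappa\neq\tau \text{ has }\ \theta^0_{\bar\kappa}\neq\theta^\dagger_{\bar\kappa}\ \text{ or }\ |\kappa|\geq|\tau|+1.
\end{equation}
Within model $\kappa$, the posterior is $p_g(\theta_\kappa\mid D_n,\kappa)\propto g(\hat\theta_\kappa\mid\theta_\kappa,\kappa)p(\theta_\kappa\mid\kappa)$. Here $\hat\theta_\kappa$ is the constrained estimator, with variance estimator $\hat V_\kappa$ and sampling density $g(\hat\theta_\kappa\mid\theta_\kappa,\kappa)$.

Now suppose that only a part $D_\obs$ of the data is observed. One imputation consists of a completed data set $D_n^*$, which extends $D_\obs$, and a model $\kappa^*$ whose distribution given $D_n^*$ is $p_g(\cdot\mid D_n^*)$. Goh and Kim generate the pair by data augmentation, the details of which will not matter. With $E^*$ denoting expectation given $D_\obs$ and $\chi=\one(\kappa^*=\tau)$, the observed-data posteriors are
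\begin{equation}\label{obs}
p_g(\tau\mid D_\obs)=E^*\chi,\qquad
p_g(\theta_\tau\mid D_\obs,\tau)=\frac{E^*\{\chi\,p_g(\theta_\tau\mid D_n^*,\tau)\}}{E^*\chi}.
\end{equation}
Goh and Kim write these as formal integrals in $dY_\mis$. Equation \eqref{obs} is the meaning that the integrals have in the proof of their Theorem 3, which averages over the imputations.

Let $\hat\theta^*$ and $\hat V^*$ be $\hat\theta_{\kappa^*}$ and $\hat V_{\kappa^*}$ computed from $D_n^*$, extended to dimension $d$ by $\theta^0_{\bar\kappa^*}$ and by zeros, respectively. From $M$ conditionally independent copies $(\hat\theta^{(m)},\hat V^{(m)})$, Rubin's estimators are
$$
\hat\theta_\MI=\frac1M\sum_{m=1}^M\hat\theta^{(m)},\qquad
\hat V_\MI=\frac1M\sum_{m=1}^M\hat V^{(m)}+\Big(1+\frac1M\Big)B,
$$
where $B$ is the sample covariance matrix of the $\hat\theta^{(m)}$.

\section{Proposed argument}\label{sec:3}

Put $u=\sqrt n(\theta-\theta^\dagger)$ and $s=|\tau|+1/2$. The only property of the likelihood that we use is the crude bound
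\begin{equation}\label{sandwich}
C^{-1}\,\one(\|u\|\leq1)\ \leq\ n^{-d/2}g(\hat\theta\mid\theta)\ \leq\ C\,\|u\|^{-s}\qquad(\theta\in\Theta),
\end{equation}
which any normal density in $u$ satisfies for some $C$. The advantage of a pure power on the right is that $n$ factors out of its integral, leaving the constant
$$
J_\kappa=\int\|\theta-\theta^\dagger\|^{-s}\,\Pi_\kappa(d\theta).
$$
Because $s<|\tau|+1$, this constant is finite for every $\kappa\neq\tau$. Because $s>|\tau|$, the factor $n^{-s/2}$ is negligible against the mass, of order $n^{-|\tau|/2}$, that $\Pi_\tau$ gives to the ball on the left. Underfitted and overfitted models, including the full model, are therefore all compared with $\tau$ by the same inequality.

\section{Main results}\label{sec:4}

We need one assumption on the estimator and one on the priors.

\begin{assumption}\label{A1}
The matrix $\hat V$ is positive definite, the sequences $\sqrt n(\hat\theta-\theta^\dagger)$, $n\hat V$ and $(n\hat V)^{-1}$ are bounded in probability, and
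\begin{equation}\label{llt}
\sup_{\theta\in\Theta}\ (1+\|u\|)^{d+4}\,n^{-d/2}\,\big|g(\hat\theta\mid\theta)-\phi(\hat\theta\mid\theta,\hat V)\big|=o_p(1).
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
Each $p(\cdot\mid\kappa)$ is Lipschitz on $\Theta_\kappa$. The point $\theta^\dagger_\tau$ is interior to $\Theta_\tau$, $p(\theta_\tau^\dagger\mid\tau)>0$, and $p(\tau)$ is bounded away from zero.
\end{assumption}

Goh and Kim refer to unspecified regularity conditions for asymptotic normality. We count among these the interior position of $\theta_\tau^\dagger$ and the bounds on $n\hat V$, on which their Laplace expansion and eigenvalue estimates rely. They use their Assumptions 1 and 3 through the relation
\begin{equation}\label{GK12}
g(\hat\theta\mid\theta)=\phi(\hat\theta\mid\theta,\hat V)\{1+o_p(1)\},
\end{equation}
their equation (12), and they treat the remainder as uniform by taking it outside integrals over $\Theta_\kappa$. Condition \eqref{llt} is weaker, since a normal density decays faster than any power. It holds trivially when the normal approximation is used for $g$, as in their implementation.

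They also require finite positive limiting ratios among the values $p(\tilde\theta^0_\kappa\mid\kappa)$, where $\tilde\theta^0_\kappa$ maximizes $\phi(\hat\theta\mid\theta,\hat V)$ under the restriction of model $\kappa$. We read this as excluding the indeterminate form $0/0$. Since $\tilde\theta^0_\tau\to\theta_\tau^\dagger$ in probability, it then gives $p(\theta_\tau^\dagger\mid\tau)>0$, and this is all that we retain of it.

The following is their Theorem 2, with a rate added.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, $1-p_g(\tau\mid D_n)=O_p(n^{-1/4})$. In particular, $p_g(\tau\mid D_n)\to1$ in probability as $n\to\infty$.
\end{theorem}

Appendix \ref{App:1} contains the proof. The next two remarks extend it and are not used elsewhere.

\begin{remark}\label{R1}
Improper Lipschitz priors may be allowed. With $r=\|\theta-\theta^\dagger\|$, Assumption \ref{A1} lets us replace the right side of \eqref{sandwich} by $Cn^{-s/2}\min(r^{-s},r^{-d-4})$, which is integrable at infinity against a density of linear growth. In particular, the theorem covers $g=\phi$ with flat priors on $\mathbb{R}^{|\kappa|}$. Multiplying those $m_\kappa$ by $p(\tilde\theta^0_\kappa\mid\kappa)$ gives the closed-form marginal likelihoods in Theorem 1 of Goh and Kim. Under their ratio condition, the closed-form posterior therefore concentrates on $\tau$ too.
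\end{remark}

\begin{remark}\label{R2}
If $g$ is the exact sampling density and $\sup_\theta E_\theta\|\sqrt n(\hat\theta-\theta)\|^s=O(1)$, then \eqref{llt} is needed only for $\|u\|\leq1$. Indeed, for the event $F=\{\sqrt n\|\hat\theta-\theta^\dagger\|\leq R\}$, the usual change of measure and Markov's inequality give
$$
E_{\theta^\dagger}\bigg\{\one_F\frac{g(\hat\theta\mid\theta)}{g(\hat\theta\mid\theta^\dagger)}\bigg\}
\leq\pr_\theta(F)\leq\|u\|^{-s}E_\theta\big(R+\sqrt n\|\hat\theta-\theta\|\big)^s.
$$
Integrating against $\Pi_\kappa$ yields $m_\kappa/g(\hat\theta\mid\theta^\dagger)=O_p(n^{-s/2})$ for $\kappa\neq\tau$, and the lower bound for $m_\tau$ is unchanged. Thus $J_\kappa$ also handles tail conditions of the kind used by \citet{MPRR}.
\end{remark}

We turn to Rubin's estimators. In deriving their Theorem 3, Goh and Kim apply complete-data results to the imputed data, and they interchange limits in $n$ with averages over imputations. The next two assumptions are not listed in their statement; they make these two steps explicit. Missingness at random plays no further role once they hold. Fix a sequence $a_n$ with $1\leq a_n\leq\sqrt n$.

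\begin{assumption}\label{A3}
Assumption \ref{A1} holds for the statistics computed from $D_n^*$, both as written and with $(\theta,\Theta,d,\hat\theta,\hat V,g)$ replaced by their counterparts in model $\tau$.
\end{assumption}

\begin{assumption}\label{A4}
The variables
$$
H_n=1+a_n^2\big\{\|\hat\theta^*-\theta^\dagger\|^2+\tr\,\hat V^*+\chi\,E_g(\|\theta_\tau-\theta_\tau^\dagger\|^2\mid D_n^*,\tau)\big\}
$$
are uniformly integrable given $D_\obs$, in the sense that $E^*\{H_n\one(H_n>b_n)\}=o_p(1)$ for every sequence of constants $b_n\to\infty$.
\end{assumption}

Here and below, $E_g$ and $\var_g$ refer to the corresponding posterior $p_g$. Assumption \ref{A4} holds if $E^*H_n^{1+\eta}=O_p(1)$ for some $\eta>0$. For $a_n=1$ it is automatic when the parameter space and the variance estimators are bounded.

\begin{theorem}\label{T2}
Under Assumptions \ref{A2} and \ref{A3}, $p_g(\tau\mid D_\obs)\to1$ in probability. If Assumption \ref{A4} also holds, then the following limits exist with probability tending to one, and
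\begin{align*}
\lim_{M\to\infty}\hat\theta_\MI&=\begin{bmatrix}E_g(\theta_\tau\mid D_\obs,\tau)\\ \theta^\dagger_{\bar\tau}\end{bmatrix}+o_p(a_n^{-1}),\\
\lim_{M\to\infty}\hat V_\MI&=\begin{bmatrix}\var_g(\theta_\tau\mid D_\obs,\tau)&0\\0&0\end{bmatrix}+o_p(a_n^{-2}).
\end{align*}
\end{theorem}

This is proved in Appendix \ref{App:2}. The choice $a_n=1$ gives the conclusion of Theorem 3 of Goh and Kim as printed. The choice $a_n=\sqrt n$ gives the sharper form that is relevant to confidence intervals.

\section{Examples}\label{sec:5}

The examples below explain our reading of the hypotheses. In each, $\theta^\dagger=0$, $\hat V=I/n$, and $\mathcal{K}$ consists of $\tau$ and the full model $\kappa$, with equal prior probabilities. In the first two, $\Theta=(-1,1)^2$, $\tau$ imposes $\theta_2=0$, and the estimator is specified through its sampling density.

\medskip\noindent\emph{Example 1: some control of the tails of $g$ is needed.}
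Take uniform priors. Let $g(\cdot\mid\theta)=\phi(\cdot\mid\theta,I/n)$ when $|\theta_2|\leq1/2$, and otherwise let
$$
g(\cdot\mid\theta)=(1-n^{-1/4})\phi(\cdot\mid\theta,I/n)+n^{-1/4}\phi(\cdot\mid0,I/n).
$$
The estimator is asymptotically normal at every $\theta$, and exactly normal with variance $\hat V$ near $\theta^\dagger$. However, $m_\tau\leq\sqrt n$, while $m_\kappa\geq n^{-1/4}\phi(\hat\theta\mid0,I/n)/2$, which is of order $n^{3/4}$. Hence $p_g(\tau\mid D_n)\to0$ in probability.

\medskip\noindent\emph{Example 2: the form $0/0$ must be excluded.}
Let $g(\cdot\mid\theta)=\phi(\cdot\mid\theta,I/n)$ and take the Lipschitz priors
$$
p(\theta_1\mid\tau)\propto\theta_1^{10},\qquad p(\theta\mid\kappa)\propto\theta_1^{10}+\max(\theta_1^4-|\theta_2|,0).
$$
Here $\tilde\theta^0_\tau=\hat\theta_1$ and $\tilde\theta^0_\kappa=\hat\theta$. Since $\pr(|\hat\theta_2|<\hat\theta_1^4)=O(n^{-3/2})$, the ratio of the two prior values is eventually a fixed positive constant, almost surely. Yet $m_\tau/n=O_p(n^{-11/2})$, while $m_\kappa/n$ is at least of the order of $\Pi_\kappa(\|u\|\leq1)\asymp n^{-9/2}$. Again $p_g(\tau\mid D_n)\to0$ in probability.

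\medskip\noindent\emph{Example 3: conditions on the imputations are needed.}
Let $y_i\sim\mathcal{N}(\theta,1)$ under simple random sampling, let $\tau$ impose $\theta=0$, and give $\kappa$ the prior $\mathcal{N}(0,1)$. Assumptions \ref{A1} and \ref{A2} hold. As $\hat\theta=\bar y$ is sufficient, data augmentation targets the ordinary posterior. Let the units respond independently with probability $1/n$, so that the data are missing completely at random. With probability tending to $e^{-1}$ nobody responds, and then $p_g(\tau\mid D_\obs)=1/2$ and $\lim_M\hat V_\MI\geq1/2$. Thus missingness at random cannot take the place of Assumption \ref{A3}.

\medskip
A condition like Assumption \ref{A4} is needed as well. No other hypothesis restricts $\hat V_\kappa$ for a misspecified $\kappa$, although any model drawn with positive probability contributes to $\lim_M\hat V_\MI$.

\section{Concluding remarks}\label{sec:6}

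Consistency of \eqref{post} rests on a gap of one in dimension, and an exponent placed inside that gap is enough to exploit it. The proof of Theorem \ref{T1} uses normality only through \eqref{sandwich}. It uses the priors only through an upper bound near $\theta^\dagger$ for the competitors and a lower bound there for $\tau$. The cost is a slight loss in the rate: letting $s$ approach $|\tau|+1$ gives $O_p(n^{-\alpha})$ for every $\alpha<1/2$, whereas an expansion reaches $\alpha=1/2$. We have not derived Assumptions \ref{A3} and \ref{A4} from conditions on the design and the response mechanism. That would require a study of the stationary distribution of the data augmentation chain.

\appendix
\section*{Appendix}
The two proofs use no result from the works cited.

\section{Proof of Theorem \ref{T1}}\label{App:1}

As a function of $u$, $n^{-d/2}\phi(\hat\theta\mid\theta,\hat V)$ is the normal density with mean $\sqrt n(\hat\theta-\theta^\dagger)$ and covariance $n\hat V$. Normal densities with bounded mean, covariance and inverse covariance are uniformly bounded below on the unit ball, and uniformly bounded above by a multiple of $\|u\|^{-s}$. By \eqref{llt}, passing from $\phi$ to $g$ costs at most $o_p(1)\min(1,\|u\|^{-s})$. So for each $\epsilon>0$ there is a $C$ such that \eqref{sandwich} holds with probability at least $1-\epsilon$ for all large $n$.

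Let $\kappa\neq\tau$. The integrand of $J_\kappa$ is bounded outside any ball centered at $\theta^\dagger$. By \eqref{pars}, a small such ball either misses the subspace of $\kappa$ or meets it in a ball of dimension $|\kappa|>s$, on which the prior density is bounded and $\|\theta-\theta^\dagger\|^{-s}$ is integrable. Hence $J_\kappa<\infty$. By Assumption \ref{A2}, we also have $\Pi_\tau(\|u\|\leq1)\geq c\,n^{-|\tau|/2}$ for some $c>0$ and all large $n$.

Integrating the right side of \eqref{sandwich} against $\Pi_\kappa$ and the left side against $\Pi_\tau$ gives
$$
\frac{m_\kappa}{m_\tau}\leq\frac{C\,n^{-s/2}J_\kappa}{C^{-1}c\,n^{-|\tau|/2}}=\frac{C^2J_\kappa}{c}\,n^{-1/4}.
$$
Since $1-p_g(\tau\mid D_n)\leq p(\tau)^{-1}\max_{\kappa\neq\tau}m_\kappa/m_\tau$, the theorem follows. \hfill$\Box$

\section{Proof of Theorem \ref{T2}}\label{App:2}

Theorem \ref{T1} for $D_n^*$ and bounded convergence give $E(1-\chi)=E\{1-p_g(\tau\mid D_n^*)\}\to0$. Thus $\pr(\chi=1)\to1$ and $E^*\chi\to1$ in probability, which is the first assertion.

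Assumption \ref{A4} gives $E^*H_n\leq b_n+o_p(1)$ for every $b_n\to\infty$, and so $E^*H_n=O_p(1)$. When $E^*H_n$ is finite, the strong law of large numbers shows that $\hat\theta_\MI\to E^*\hat\theta^*$ and $\hat V_\MI\to E^*\hat V^*+\var(\hat\theta^*\mid D_\obs)$ as $M\to\infty$. These limits are the mean and covariance of the mixture $E^*N$, where $N=\mathcal{N}(\hat\theta^*,\hat V^*)$. (This normal mixture also appears in \citet{SWR} and \citet{PCS}.) Let $P$ be the distribution of $\theta$ under which $\theta_\tau\sim p_g(\cdot\mid D_n^*,\tau)$ and $\theta_{\bar\tau}=\theta^\dagger_{\bar\tau}$. By \eqref{obs}, the leading terms in the theorem are the mean and covariance of $E^*(\chi P)/E^*\chi$.

We compare the moments of the two mixtures. Let $q$ be a monomial of degree one or two in $a_n(\theta-\theta^\dagger)$, and write $Nq$ and $Pq$ for its integrals. Both $|Nq|$ and $|\chi Pq|$ are at most $H_n$, so the moments are $O_p(1)$. As $E^*\chi\to1$, it suffices to prove that
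\begin{equation}\label{goal}
E^*|R_n|=o_p(1),\qquad\text{where } R_n=Nq-\chi Pq.
\end{equation}

On the event $\chi=1$, both $N$ and $P$ live on the subspace of $\tau$, where we use the coordinate $u=\sqrt n(\theta_\tau-\theta_\tau^\dagger)\in\mathbb{R}^{|\tau|}$. There $N$ has a normal density $\varphi_n$, all of whose moments are $O_p(1)$, and $P$ has density proportional to
$$
h_n=n^{-|\tau|/2}g(\hat\theta_\tau\mid\theta_\tau,\tau)\,w_n,\qquad w_n=p(\theta_\tau\mid\tau)/p(\theta_\tau^\dagger\mid\tau),
$$
with $h_n=w_n=0$ outside $\Theta_\tau$. For some constant $c$ we have $|w_n-1|\leq c\|u\|/\sqrt n$ everywhere: on $\Theta_\tau$ by the Lipschitz condition, and off it because $\theta_\tau^\dagger$ is interior. Hence \eqref{llt} for model $\tau$ gives
$$
|h_n-\varphi_n|\leq o_p(1)\,(1+\|u\|)^{-|\tau|-3}+c\,n^{-1/2}\|u\|\,\varphi_n
$$
uniformly in $u$, and therefore $\int(1+\|u\|^2)|h_n-\varphi_n|\,du=o_p(1)$. Since $a_n\leq\sqrt n$, we have $|q|\leq1+\|u\|^2$, so that on $\chi=1$,
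$$
Pq=\frac{\int q\,h_n\,du}{\int h_n\,du}=\frac{Nq+o_p(1)}{1+o_p(1)}=Nq+o_p(1).
$$
Thus $R_n=o_p(1)$, and we can choose $b_n\to\infty$ so slowly that $E\min(|R_n|,2b_n)\to0$. Because $|R_n|\leq2H_n$, Markov's inequality and Assumption \ref{A4} yield
$$
E^*|R_n|\leq E^*\min(|R_n|,2b_n)+2E^*\{H_n\one(H_n>b_n)\}=o_p(1),
$$
which is \eqref{goal}. \hfill$\Box$

\end{document}
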